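# Sharp Iteration and Particle Complexity of Sobolev Regularized MMD Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Sriperumbudur, Gretton and Chen proved two guarantees for Sobolev descent under a source condition of order $\alpha\in(0,1]$ along the trajectory. Squared maximum mean discrepancy (MMD) $\delta$ is reached in $\tilde O(\delta^{-1/\alpha})$ iterations, and using $N$ particles adds $O((\log N)^{-\alpha/(2-\alpha)})$ to the MMD. We determine how far each can be improved. The iteration count drops to $O(\delta^{-(1/\alpha-1/2)})$ when the regularization is proportional to the current MMD, and no polynomially bounded spectral filter saves more than a further logarithm. The particle bound cannot be improved. Both lower bounds come from one construction on the real line, with the Gaussian kernel and a two-atom target, for which we verify the source condition at every iteration. After a small perturbation of the kernel, the particles stall forever at the logarithmic level while the population converges.

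## 1 Introduction

Kernel gradient flows approximate a target distribution $\pi$ by moving particles, and their cost is set by the number of iterations and the number of particles. Sobolev descent [2], also called SrMMD descent, preconditions the MMD flow [3] with a gradient penalty on the witness function. Tian et al. [1] bounded both costs for this method, assuming that the population trajectory satisfies a source condition of order $\alpha$. As they note, this condition is difficult to check.

There are reasons to suspect slack in both bounds. The iteration bound uses a step size that vanishes with the target accuracy. The particle bound is logarithmic in $N$, far from the Monte Carlo rate.

We show that the first bound is loose by a factor $\delta^{-1/2}$ and that the second is tight. Under the source condition, one exponent governs both costs in the worst case:

$$\text{iterations}\asymp\delta^{-(1/\alpha-1/2)},\qquad \log(\text{particles})\asymp\delta^{-(1/\alpha-1/2)}.$$

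**Contributions.** Section 3 constructs the example. Section 4 proves the improved iteration bound, verifies the source condition along the whole trajectory of the example, and gives a matching lower bound. Section 5 shows that, for the Gaussian kernel, the particles fall behind the population by the full amount allowed in [1]. For a nearby translation-invariant kernel, they never recover.

**Notations.** We write $\mathcal H$ for the RKHS of a kernel $k$, $\|\cdot\|$ for its norm, and $k_x=k(x,\cdot)$. On the line, $k_x'=\partial_xk_x$. Set $m_\mu=\int k_x\,d\mu$ and $h_\mu=m_\mu-m_\pi$, so that $\mathrm{MMD}(\mu,\pi)=\|h_\mu\|$. The operator $S_\mu$ is defined by $\langle f,S_\mu g\rangle=\int\nabla f\cdot\nabla g\,d\mu$. We denote the Wasserstein-1 distance by $W_1$ and the logistic function by $\varsigma(\psi)=1/(1+e^{-\psi})$. Positive constants $c,C$ may change from line to line. Throughout,

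$$p=\frac{\alpha}{2-\alpha},\qquad\text{so that}\qquad\frac1{2p}=\frac1\alpha-\frac12 .$$

## 2 Background & Related Work

### 2.1 SrMMD descent

Given step sizes $\gamma_s>0$ and regularization parameters $\lambda_s>0$, SrMMD descent is

$$\mu_{s+1}=(\mathrm{Id}-\gamma_s\nabla f_s)_\#\mu_s,\qquad f_s=(S_{\mu_s}+\lambda_s)^{-1}h_{\mu_s}.\tag{1}$$

Its particle implementation $(\hat\mu_s)$ is the same recursion, started from the empirical measure of $N$ i.i.d. draws from $\mu_0$. We use the kernel assumption of [1, Assumption 4].

**Assumption 1.** $\sup_{x\in\mathbb R^d}\|\partial_{1,i}\partial_{1,j}k(x,\cdot)\|\le B$ for all $i,j$.

We say that $\mu$ satisfies the *source condition* $\mathrm{SC}(\alpha,Q)$ if $h_\mu=S_\mu^{\alpha/2}q$ with $\|q\|^2\le Q$.

Suppose that the population iterates satisfy it with $\alpha\le1$ and have bounded fourth moments. With constant $\gamma\asymp\lambda\asymp\delta^{1/\alpha}$, and under growth conditions on $k$, [1, Theorem 4.3] reaches $\mathrm{MMD}^2\le\delta$ in $O(\delta^{-1/\alpha}\log\delta^{-1})$ steps. For constant parameters with $\gamma\le\frac12$ and $4dB\gamma(\mathrm{MMD}(\mu_0,\pi)+1)\le\lambda$, [1, Theorem 5.2] gives, for $N\ge C/\beta$ and with probability at least $1-\beta$,

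$$\mathrm{MMD}(\hat\mu_s,\pi)\le\mathrm{MMD}(\mu_s,\pi)+C[\log(N\beta)]^{-p}\quad\text{for all }s.\tag{2}$$

### 2.2 Earlier rates and lower bounds

**Iterations.** Conditions along the trajectory also underlie the guarantees for MMD and DrMMD flows [3, 4]. Polynomial rates near positive densities, and their sharpness, are studied for unregularized flows in [7, 8].

Recursion (1) is a Levenberg–Marquardt method, for which damping proportional to the residual is a known choice [9, 10]. Rates under Łojasiewicz-type conditions appear in [11]. Our upper bound combines this damping with the one-step estimate of [1]. The main work here lies in the example.

**Particles.** Glasgow and Bruna [5] obtain polynomial uniform-in-time bounds when the mean-field loss decays faster than $t^{-2}$.

The closest lower bound is that of Wang and Yang [6]. For unregularized training with loss $t^{-\alpha}$, $0<\alpha<2$, they show that the worst-case *distance* between finite and mean-field predictions has order $(\log N)^{-p}$. They use a purpose-built activation, and tanh when $\alpha=1$. Our example shares their mechanism of a sampling imbalance amplified at a rate proportional to the residual; see also [12].

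In their examples the finite system fits *sooner* than its limit, which gives no lower bound on the excess error in (2). In ours it fits later or never. We also treat the Gaussian kernel for every $\alpha\in(0,1]$, and we verify the source condition.

## 3 A Slowly Leaking Cluster

Let $d=1$, $\pi=\frac12(\delta_{-a}+\delta_a)$ and $k(x,y)=\varphi(x-y)$, where $\varphi$ is one of

$$\phi(x)=e^{-x^2/2},\qquad\phi_\omega(x)=\phi(x)(1+\omega^{-3}\cos\omega x).$$

Both are analytic, have positive Fourier transform, and satisfy Assumption 1.

Let $P$ be the orthogonal projection onto $\ker S_\pi=\{g:g'(\pm a)=0\}$, and let $P^\perp=\mathrm{Id}-P$. For $|z|<a$, define $V_z$ and $t_\pm(z)$ by

$$V_z=P(k_z-m_\pi)=k_z-m_\pi+t_+(z)k_a'+t_-(z)k_{-a}'.$$

Informally, $\varepsilon V_z$ is the residual when a small mass $\varepsilon$ sits at $z$ and the rest has settled near $\pm a$. That small cluster drifts and spreads at rates proportional to

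$$w(z)=-V_z'(z)\qquad\text{and}\qquad\kappa(z)=-V_z''(z).$$

The function $w$ is odd, and $\partial_z\|V_z\|^2=-2w(z)$. To describe an imbalance between the two sides, set $U=P(k_a-k_{-a})$ and $\varpi=\|P^\perp(k_a-k_{-a})\|$.

**Definition 3.1.** A zero $z$ of $w$ is *leaky* if $V_z'>0$ on $(-a,z)$, $V_z'<0$ on $(z,a)$, and $V_z''(z)<0<V_z''(\pm a)$. It is a *trap* if $V_z''>0$ at $z$ and at $\pm a$.

**Lemma 3.2 (Landscape).** *There exist $a>2$ and arbitrarily large $\omega$ such that the following hold.*

1. *For both kernels, $w'(0)>0$, and there is a kernel-dependent $\zeta\in(0,a)$ with $w>0$ on $(0,\zeta)$, $w(\zeta)=0$ and $w'(\zeta)<0$.*
2. *For both kernels, $0$ is leaky, $t_+(0)=-t_-(0)>0$, and $U'(0)>4\varpi\|k_0'\|$.*
3. *For $\phi$, the point $\zeta$ is leaky, $\kappa(\zeta)<\kappa(0)/15$, and $\|V_0\|<2\|V_\zeta\|$.*
4. *For $\phi_\omega$, the point $\zeta$ is a trap.*

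The proof is in Appendix B.1. We fix such $a$ and $\omega$.

**Definition 3.3 (Initial distribution).** Let $\alpha\in(0,1]$ and $\varrho=6^{2/p-1}$. Let $M$ be the continuous function on $[1,\infty)$ with $M(1)=1$ and

$$-\frac{\xi M'(\xi)}{M(\xi)}=\begin{cases}1,&\xi\in(\varrho^n/6,\varrho^n)\text{ for some integer }n\ge1,\\ p/2,&\text{on the remaining intervals.}\end{cases}$$

Given a large parameter $\tau_0$, put $A=a+2t_+(0)M(\tau_0)$. Then $\mu_0$ is the law of $\sigma A\,\varsigma(\tau_0-\xi)$, where $\sigma$ is a uniform sign and the independent *label* $\xi\ge1$ has tail function $M$.

Since $M(\varrho^n)=\varrho^{-np}$, we have $M(\xi)\asymp\xi^{-p}$ and $|M'(\xi)|\asymp\xi^{-p-1}$. For $\alpha=1$, simply $M(\xi)=1/\xi$. Thus $\mu_0$ has an even, compactly supported density, and mass of order $\xi^{-p}$ lies within $e^{-\xi}$ of the origin for large $\xi$.

## 4 Iteration Complexity of SrMMD Descent

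**Theorem 4.1 (Upper bound).** *Suppose Assumption 1 holds and $\mu_0,\pi\in\mathcal P_2(\mathbb R^d)$ are arbitrary. Run (1) with $\gamma_s=\frac12$ and $\lambda_s=K\,\mathrm{MMD}(\mu_s,\pi)$, where $K\ge2dB$. Suppose the iterates satisfy $\mathrm{SC}(\alpha,Q)$ with $0<\alpha<2$. Then, for $\delta<\mathrm{MMD}^2(\mu_0,\pi)$, we have $\mathrm{MMD}^2(\mu_T,\pi)\le\delta$ for some*

$$T\le C_\alpha\Big(\log\frac{2\,\mathrm{MMD}^2(\mu_0,\pi)}{\delta}+KQ^{1/\alpha}\delta^{-(1/\alpha-1/2)}\Big).$$

The proof is in Appendix A.1. At $\alpha=1$, the count falls from $\tilde O(\delta^{-1})$ to $O(\delta^{-1/2})$. The exponent keeps decreasing on $1<\alpha<2$, so Tikhonov regularization does not force saturation at $\alpha=1$.

The next result shows that the example meets the hypothesis.

**Theorem 4.2 (Source condition and exact rate).** *Take the example of Section 3, with either kernel and $\alpha\in(0,1]$. There exist $K\ge2B$ and $Q$ such that the following holds for all large $\tau_0$. For every schedule with $\gamma_s\le\frac12$ and $\lambda_s\ge K\,\mathrm{MMD}(\mu_s,\pi)$, each $\mu_s$ has a density supported in $[-a-1,a+1]$, satisfies $\mathrm{SC}(\alpha,Q)$, and obeys*

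$$\mathrm{MMD}^2(\mu_s,\pi)\asymp\Big(\tau_0^{1+p}+\sum_{j<s}\frac{\gamma_j}{\lambda_j}\Big)^{-\alpha}.$$

The proof is in Appendix A.3. The MMD is nonincreasing under these schedules (Lemma A.1). Hence every constant pair $\gamma\le\frac12$, $\lambda>0$ is covered once $\tau_0$ is large, and it gives $\mathrm{MMD}^2\asymp s^{-\alpha}$ as $s\to\infty$.

**Theorem 4.3 (Lower bound).** *Take the example with the Gaussian kernel and fixed $\tau_0$. Let $\mu_{s+1}=(\mathrm{Id}-g_s')_\#\mu_s$ for arbitrary even functions $g_s\in\mathcal H$. If $\mathrm{MMD}^2(\mu_T,\pi)\le\delta$ and $\delta$ is small enough, then*

$$\sum_{s<T}\log\big(1+\sqrt3\,\|g_s\|\big)\ge c\,\delta^{-(1/\alpha-1/2)}.$$

*In particular, if $g_s=F_s(S_{\mu_s})h_{\mu_s}$ for any spectral filters with $|F_s|\le\Gamma$, then $T\ge c\,\delta^{-(1/\alpha-1/2)}/\log(2+\Gamma)$.*

The proof is in Appendix A.4. The filters may be chosen with full knowledge of the instance, and they include Tikhonov, Showalter, Landweber and cutoff regularization.

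When $\|g_s\|$ is bounded, as in Theorem 4.1, the upper and lower bounds match up to constants. Allowing $\Gamma$ to be polynomial in $1/\delta$ saves at most a logarithm.

## 5 Particle Implementation of SrMMD Descent

Fix $\alpha\in(0,1]$, constant parameters $\gamma\in(0,\frac12]$ and $\lambda>0$, and $\beta\in(0,1)$. Take the example of Section 3 with $\tau_0$ large enough in terms of these. The instance does not depend on $N$. By Theorem 4.2, it meets all the hypotheses of (2) whenever $\gamma$ and $\lambda$ satisfy the step condition there.

**Theorem 5.1 (Sharpness for the Gaussian kernel).** *Let $\varphi=\phi$. There are $c>0$ and deterministic times $s_N\asymp(\log N)^{2/(2-\alpha)}$ such that, for all large $N$, with probability at least $1-\beta$,*

$$\mathrm{MMD}(\hat\mu_{s_N},\pi)\ \ge\ \tfrac43\,\mathrm{MMD}(\mu_{s_N},\pi)\ \ge\ \mathrm{MMD}(\mu_{s_N},\pi)+c\,(\log N)^{-\alpha/(2-\alpha)}.$$

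**Theorem 5.2 (Permanent stalling).** *Let $\varphi=\phi_\omega$. Then $\mathrm{MMD}^2(\mu_s,\pi)\asymp s^{-\alpha}$ as $s\to\infty$, but for all large $N$, with probability at least $1-\beta$,*

$$\inf_{s\ge0}\mathrm{MMD}(\hat\mu_s,\pi)\ge c\,(\log N)^{-\alpha/(2-\alpha)}.$$

Both proofs are in Appendix C. In the population, symmetry holds the cluster at the origin. A sample has an imbalance of order $N^{-1/2}$, which sends the cluster to $\pm\zeta$ while it still has mass at least $c(\log N)^{-p}$. There it leaks much more slowly under $\phi$, and it is trapped under $\phi_\omega$.

For large $N$, Theorem 5.2 shows that reaching squared error $\delta$ with high probability forces $\log N\ge c\,\delta^{-(1/\alpha-1/2)}$, however many iterations are used. By (2), this order also suffices.

## 6 Discussion

For $\alpha\le1$, we have identified the iteration and particle exponents that the source condition can guarantee. The construction has several limitations.

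- The initial density is unbounded at the origin. Better bounds may hold for bounded densities.
- The target is atomic, so the example does not address Stein kernels.
- Theorem 4.3 does not cover updates that break symmetry, such as noise injection.
- We verify the source condition when $\lambda_s\ge K\,\mathrm{MMD}(\mu_s,\pi)$. Theorem 4.3 also applies to the smaller $\lambda$ used in [1, Theorem 4.3], but we do not claim the source condition along that trajectory.

Whether Theorem 4.1 is optimal for $1<\alpha<2$ remains open.

# Supplementary Material

## A Proof of Main Results

### A.1 Proof of Theorem 4.1

The following is [1, Proposition C.2], with the current MMD in the step condition.

**Lemma A.1.** *Write $h=h_\mu$, $S=S_\mu$, $f=(S+\lambda)^{-1}h$ and $\mathcal D=\langle h,Sf\rangle\ge0$. If $\gamma\le\frac12$ and $4dB\gamma\|h\|\le\lambda$, then the residual $h_+$ after one step satisfies $\|h_+\|^2\le\|h\|^2-\gamma\mathcal D$.*

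*Proof.* Assume $h\neq0$. Taylor's formula gives

$$h_+=h-\gamma Sf+\rho,\qquad\|\rho\|\le\tfrac12dB\gamma^2\langle f,Sf\rangle.\tag{3}$$

By spectral calculus, $\|Sf\|^2\le\mathcal D\le\|h\|^2$ and $\langle f,Sf\rangle\le\mathcal D/\lambda$. Hence $\|h-\gamma Sf\|^2\le\|h\|^2-\frac32\gamma\mathcal D$ and $\|\rho\|\le\gamma\mathcal D/(8\|h\|)\le\|h\|$. Adding $\rho$ raises the squared norm by at most $3\|h\|\|\rho\|\le\frac38\gamma\mathcal D$. ∎

Let $E_s=\|h_{\mu_s}\|^2$ and $t=(E_s/2Q)^{1/\alpha}$. By the source condition, the component of $h_{\mu_s}$ on eigenvalues at most $t$ has squared norm at most $t^\alpha Q=E_s/2$. So $\mathcal D\ge\frac12E_s\,t/(t+\lambda_s)$, and Lemma A.1 gives

$$E_{s+1}\le E_s\Big(1-\frac18\min\Big\{1,\frac{E_s^{1/\alpha-1/2}}{K(2Q)^{1/\alpha}}\Big\}\Big).$$

Thus at most $C_\alpha\big(1+KQ^{1/\alpha}(2^j\delta)^{-(1/\alpha-1/2)}\big)$ iterates have $E_s\in(2^j\delta,2^{j+1}\delta]$. Sum over $0\le j<\log_2(E_0/\delta)$. ∎

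### A.2 A three-cluster approximation

**Additional notations.** We treat the population and the particles together. Let $\nu_0$ be a probability measure on $[-A,A]$. Let $D$ be its distribution function minus that of $\mu_0$, and let $\Delta=\sup|D|$.

Run (1) from $\nu_0$. Write $\nu_s=(X_s)_\#\nu_0$, where $X_s$ is the composition of the updates, and set $h_s=h_{\nu_s}$ and $S_s=S_{\nu_s}$. Define

$$z_s=X_s(0),\qquad A_s^\pm=X_s(\pm A),\qquad\tau_s=\tau_0+\log X_s'(0),\qquad\varepsilon_s=M(\tau_s).$$

With $\theta_s=\gamma_s\varepsilon_s/\lambda_s$ and $u_s=-\lambda_sf_s'/\varepsilon_s$, the update is $\mathrm{Id}+\theta_su_s$.

For a sign $\sigma$ and any $\xi\in\mathbb R$, define $\psi_s^\sigma(\xi)$ by

$$x_s^\sigma(\xi):=X_s\big(\sigma A\,\varsigma(\tau_0-\xi)\big)=z_s+(A_s^\sigma-z_s)\,\varsigma(\psi_s^\sigma(\xi)).$$

Write $u[x,y]=(u(y)-u(x))/(y-x)$. Then $\psi_0^\sigma=\tau_0-\xi$ and $\psi_{s+1}^\sigma=G_s^\sigma(\psi_s^\sigma)$, where

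$$G_s^\sigma(\psi)=\psi+\log\frac{1+\theta_su_s[z_s,x]}{1+\theta_su_s[x,A_s^\sigma]},\qquad x=z_s+(A_s^\sigma-z_s)\varsigma(\psi).\tag{4}$$

We use three elementary facts. The RKHS norm controls each $C^n(\mathbb R)$ norm. The maps $\nu\mapsto h_\nu$ and $\nu\mapsto S_\nu$ are bounded and $W_1$-Lipschitz. Finally, $\|V_z\|\asymp1$ on compact subsets of $(-a,a)$, because $k_z,k_{\pm a},k'_{\pm a}$ are linearly independent.

**Proposition A.2.** *Fix a small $r>0$, and then a small enough $\eta>0$. Suppose $M(\tau_0/2)+1/\tau_0\le\eta$, and suppose that for all $j\le s$,*

$$\gamma_j\le\tfrac12,\qquad\|h_j\|\le\eta\lambda_j,\qquad\Delta\le\eta\varepsilon_j.$$

*If $\varphi=\phi_\omega$, suppose also that $|z_j|<\zeta-r$ for $j<s$. Then $X_s$ is an increasing diffeomorphism, and the following hold with constants depending only on $\varphi,\alpha,r$.*

*(a) $|z_s|\le\zeta+r$, and once $|z_j|\ge\zeta-r$ this persists up to time $s$. The indices $j<s$ with $r<|z_j|<\zeta-r$ satisfy $\sum\theta_j\le C$.*

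*(b) $\tau_0-C\le\tau_s\le\tau_0+C\sum_{j<s}\theta_j$ and $|\psi_s^\sigma(\tau_s)|\le C$. Every composition $G_{s-1}^\sigma\circ\dots\circ G_j^\sigma$ has derivative $\asymp1$. In particular, $-\partial_\xi\psi_s^\sigma\asymp1$.*

*(c) $A_s^\sigma=\sigma a+2t_\sigma(z_s)\varepsilon_s+O(\eta\varepsilon_s)$, and*

$$W_1\Big(\nu_s,\ \varepsilon_s\delta_{z_s}+\tfrac{1-\varepsilon_s}2(\delta_{A_s^+}+\delta_{A_s^-})\Big)\le C\eta\varepsilon_s.$$

*(d) $\|h_s-\varepsilon_sV_{z_s}\|+\|\lambda_sf_s-\varepsilon_sV_{z_s}\|\le C\eta\varepsilon_s$.*

*Proof.* We argue by induction on $s$, assuming for $j<s$ only the weaker statements

$$|z_j|\le\zeta+r,\qquad\tau_j\ge\tau_0/2,\qquad|A_j^\pm\mp a|\le\sqrt\eta,\qquad\text{(d) with }\sqrt\eta\text{ in place of }C\eta.$$

From these we derive (a)–(d) at all times $l\le s$, with constants independent of $s$ and $\eta$. For small $\eta$ this closes the induction.

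For $j<s$, the hypothesis gives $\|h_j\|\asymp\varepsilon_j$. Hence $\theta_j\le\varepsilon_j/\lambda_j\le C\eta$. It also gives $\|u_j+V_{z_j}'\|_{C^2}\le C\sqrt\eta$. So each update is an increasing diffeomorphism, and $e_l:=\max_\sigma|A_l^\sigma-\sigma a|\le2\sqrt\eta$ for $l\le s$.

*The centre.* We have $z_{j+1}=z_j+\theta_j(w(z_j)+O(\sqrt\eta))$. By Lemma 3.2(1), $|z_j|$ increases by at least $c\theta_j$ when it lies in $[r/2,\zeta-r/2]$. It decreases when it lies in $[\zeta+r/2,\zeta+r]$. Every step is shorter than $r/2$. This proves (a).

*The profile.* This is a bounded-distortion argument, as in one-dimensional dynamics. Let $z$ be leaky and $v=-V_z'$. Then $v[z,x]-v[x,\sigma a]$ extends to a positive continuous function on the closed interval between $z$ and $\sigma a$.

For small $r$ and $\eta$, (4) therefore gives $G_j^\sigma(\psi)\ge\psi+c\theta_j$ whenever $z_j$ is within $r$ of a leaky point among $0,\pm\zeta$. For every $j<s$, it also gives

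$$|G_j^\sigma(\psi)-\psi|\le C\theta_j,\qquad|(G_j^\sigma)'(\psi)-1|\le C\theta_je^{-|\psi|}.$$

By (a), every orbit of these maps satisfies

$$\psi_l-\psi_i\ge c\sum_{i\le j<l}\theta_j-C.\tag{5}$$

So the indices at which an orbit lies in a given unit interval have $\sum\theta_j\le C$. Consequently $\sum_j\theta_je^{-|\psi_j|}\le C$, and all compositions have derivative $\asymp1$.

Let $\xi_l$ solve $\psi_l^\sigma(\xi_l)=0$, and put $x_j=x_j^\sigma(\xi_l)$. Along this orbit, (5) gives $\psi_j\le C$ for $j\le l$. Hence $\sum_{j<l}\theta_j|x_j-z_j|\le C$, and

$$\log\frac{x_l-z_l}{x_0}=\sum_{j<l}\log(1+\theta_ju_j[z_j,x_j])=\sum_{j<l}\log(1+\theta_ju_j'(z_j))+O(1)=\tau_l-\tau_0+O(1).$$

The left side is $\xi_l-\tau_0+O(1)$, so $\xi_l=\tau_l+O(1)$. Moreover $\tau_0-\xi_l=\psi_0\le C$ and $|\tau_{j+1}-\tau_j|\le C\theta_j$. This proves (b).

Put $\mathsf e_l(\xi)=e^{-c|\xi-\tau_l|}$. From (b),

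$$\varsigma(\psi_l^\sigma(\xi))=\mathbf 1_{\xi\le\tau_l}+O(\mathsf e_l(\xi)),\qquad\int_1^\infty\mathsf e_l\,|M'|\,d\xi\le C\frac{\varepsilon_l}{\tau_l}\le C\eta\varepsilon_l.\tag{6}$$

This proves the $W_1$ bound in (c) for $(X_l)_\#\mu_0$. Since $X_l$ is increasing, replacing $\mu_0$ by $\nu_0$ costs at most $C\Delta\le C\eta\varepsilon_l$.

*The two large clusters.* Expanding the three-atom measure about $\pm a$ gives

$$h_l=\varepsilon_lV_{z_l}+\frac12\sum_\sigma\big(A_l^\sigma-\sigma a-2t_\sigma(z_l)\varepsilon_l\big)k_{\sigma a}'+O(e_l^2+\eta\varepsilon_l).\tag{7}$$

Let $n_l=\|P^\perp h_l\|$. Applying $P^\perp$ to (7) and absorbing $e_l^2$ yields $e_l\le C(\varepsilon_l+n_l)$. The choice of $A$ gives $n_0\le C\eta\varepsilon_0$.

For $j<s$, the induction hypothesis gives $n_j\le\varepsilon_j$. Hence $W_1(\nu_j,\pi)\le C\varepsilon_j$ and $\|S_j-S_\pi\|\le C\varepsilon_j$.

Set $\tilde\gamma_j=\gamma_j/(1+\lambda_j)$. Since $\langle f_j,S_jf_j\rangle\le C\varepsilon_j^2/(\lambda_j(1+\lambda_j))$, the remainder in (3) is $O(\tilde\gamma_j\theta_j\varepsilon_j)$. The resolvent identity gives

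$$S_jf_j=S_\pi(S_\pi+\lambda_j)^{-1}h_j+(S_\pi+\lambda_j)^{-1}(S_j-S_\pi)\lambda_jf_j.$$

On the two-dimensional range of $P^\perp$ we have $S_\pi\ge c$. Thus (3) yields

$$n_{j+1}\le(1-c\tilde\gamma_j)n_j+C\tilde\gamma_j\eta\varepsilon_j.$$

Also,

$$|\log(\varepsilon_{j+1}/\varepsilon_j)|\le C\theta_j=C\tilde\gamma_j(\varepsilon_j+\varepsilon_j/\lambda_j)\le C\eta\tilde\gamma_j.$$

Together these give $n_{j+1}/\varepsilon_{j+1}\le(1-c\tilde\gamma_j/2)\,n_j/\varepsilon_j+C\eta\tilde\gamma_j$. So $n_l\le C\eta\varepsilon_l$ for all $l\le s$.

Now (7) gives the rest of (c) and the bound on $h_l$ in (d). In particular, $\varepsilon_l/\lambda_l\le C\eta$. Finally, $S_\pi V_{z_l}=0$ implies

$$\lambda_lf_l-\varepsilon_lV_{z_l}=\lambda_l(S_l+\lambda_l)^{-1}(h_l-\varepsilon_lV_{z_l})-\varepsilon_l(S_l+\lambda_l)^{-1}(S_l-S_\pi)V_{z_l}.$$

This has norm at most $C\eta\varepsilon_l+C\varepsilon_l^2/\lambda_l\le C\eta\varepsilon_l$. ∎

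Let $\Lambda(\tau)=\int_1^\tau d\xi/M(\xi)$, which is $\asymp\tau^{1+p}$ for $\tau\ge2$. By (d), $\tau_{s+1}-\tau_s=\theta_s(\kappa(z_s)+O(\eta))$ with $\theta_s\le C\eta$. Therefore

$$\Lambda(\tau_{s+1})-\Lambda(\tau_s)=\frac{\gamma_s}{\lambda_s}\big(\kappa(z_s)+O(\eta)\big).\tag{8}$$

### A.3 Proof of Theorem 4.2

Apply Proposition A.2 with $\nu_0=\mu_0$ and $K=1/\eta$. Here $\Delta=0$, and $z_s=0$ by symmetry, so the proposition holds at all times. It gives the claims on density and support. The rate follows from (8) and $\|h_s\|^2\asymp\tau_s^{-2p}\asymp\Lambda(\tau_s)^{-\alpha}$.

For the source condition, write $Z=x_s^+$ and let $\xi_*$ solve $Z(\xi_*)=a$. This label exists because $A_s^+-a\asymp\varepsilon_s$, by (c) and $t_+(0)>0$. Since $e^{-\psi_s^+(\xi_*)}=(A_s^+-a)/a\asymp\tau_s^{-p}$, part (b) gives

$$1\le\tau_s-C\log\tau_s\le\xi_*\le\tau_s.$$

For $g\in\mathcal H$, integration by parts in the label gives

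$$\langle g,h_s\rangle=\frac12\sum_\sigma\int_1^\infty\sigma g'(\sigma Z)\,Z'\,\big(M-\mathbf 1_{\xi<\xi_*}\big)\,d\xi.$$

By Cauchy–Schwarz, $\langle g,h_s\rangle^2\le I_s\langle g,S_sg\rangle$, where

$$I_s=\int_{\xi_*}^\infty\frac{Z'^2M^2}{|M'|}\,d\xi+\int_1^{\xi_*}\frac{Z'^2}{|M'|}\,d\xi.$$

By (b), $|Z'|\le Ce^{-|\psi_s^+|}$. The first integral is therefore at most $C\int\mathsf e_s\,\xi^{1-p}d\xi\le C\tau_s^{1-p}$. In the second, $|Z'|\le C\varepsilon_se^{-c(\xi_*-\xi)}$, so it is at most $C\varepsilon_s^2\tau_s^{1+p}\le C\tau_s^{1-p}$.

The Riesz representation theorem, applied to the functional $S_s^{1/2}g\mapsto\langle g,h_s\rangle$, gives $h_s=S_s^{1/2}\tilde q$ with $\|\tilde q\|^2\le I_s$. Put $q=S_s^{(1-\alpha)/2}\tilde q$, so that $h_s=S_s^{\alpha/2}q$. Hölder's inequality for the spectral measure of $\tilde q$ yields

$$\|q\|^2\le\|\tilde q\|^{2\alpha}\|h_s\|^{2(1-\alpha)}\le C\tau_s^{\alpha(1-p)-2p(1-\alpha)}=C,$$

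because $p(2-\alpha)=\alpha$. ∎

### A.4 Proof of Theorem 4.3

Let $L$ be the sum in the statement. Since $g_s'(0)=0$ and $\|k_x''\|=\sqrt3$, we have $|x-g_s'(x)|\le(1+\sqrt3\|g_s\|)|x|$. So every point with label $\xi\ge\tau_0+\log A+L$ lies in $[-1,1]$ at time $T$.

The function $(x^2-a^2)^2\phi(x)$ is a linear combination of derivatives of $\phi$, so it belongs to $\mathcal H$. It is nonnegative, vanishes at $\pm a$, and is positive on $[-1,1]$. Testing against it gives

$$\sqrt\delta\ge c\,M(\tau_0+\log A+L),$$

which implies the first claim.

If $\mu_s$ is symmetric, then $h_{\mu_s}$ is even and $S_{\mu_s}$ commutes with reflection. Thus $F_s(S_{\mu_s})h_{\mu_s}$ is even and $\mu_{s+1}$ is symmetric. The norm of this function is at most $\sqrt2\,\Gamma$, which gives the second claim. ∎

## B Auxiliary Results

### B.1 Proof of Lemma 3.2

For either kernel,

$$V_z(x)=\varphi(x-z)-\sum_\sigma\Big(\tfrac12\varphi(x-\sigma a)+t_\sigma\varphi'(x-\sigma a)\Big).\tag{9}$$

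Translation invariance gives $\langle V_z',V_z\rangle=0$. By the reproducing property and $V_z'(\pm a)=0$, this reads

$$t_+V_z''(a)+t_-V_z''(-a)=w(z).\tag{10}$$

**The Gaussian kernel.** All limits in this part are as $a\to\infty$. Let $\chi(y)=y\phi(y)$ and $W(y)=\chi(y)(\frac12+\phi''(y))$. Solving $V_z'(\pm a)=0$ gives, up to errors $O(a^2e^{-2a^2})$ in $C^1([-a,a])$,

$$t_\pm(z)=\pm\chi(a\mp z),\qquad w(z)=W(a-z)-W(a+z).$$

The function $\phi''$ increases from $-1$ to $0$ on $[0,1]$ and is positive afterwards. So $W$ has a single positive zero $y_*$, this zero is simple, and $W>0$ beyond it. It solves $2(1-y_*^2)=e^{y_*^2/2}$. Since $e^{0.195}<1.22$ and $e^{0.2}>1.2$,

$$0.39<y_*^2<0.4.$$

Choose $y_1>1$ with $W'\le-\phi$ on $[y_1,\infty)$. The error in $w$ is odd, so $w(z)\ge\frac12\phi(a)z$ on $[0,a-y_1]$ for large $a$. Also $w(a-y)\to W(y)$ in $C^1([0,y_1])$. This proves (1), with $a-\zeta\to y_*$ and $w'(0)\ge\phi(a)/2$.

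Next, $\|k_0'\|=1$, $\varpi=O(ae^{-2a^2})$ and $U'(0)=2\chi(a)+O(\varpi)$. This gives the last claim of (2).

From (9) and $\phi(y_*)=1/(2(1-y_*^2))<5/6$, we obtain

$$\kappa(0)\to1,\qquad\kappa(\zeta)\to\frac34-\frac{y_*^2(3-y_*^2)}{4(1-y_*^2)^2}\in\Big(0,\frac1{15}\Big),$$

$$\|V_0\|^2\to\frac32,\qquad\|V_\zeta\|^2\to\frac32-\phi(y_*)-\chi(y_*)^2>\frac7{18}>\frac38.$$

These give the inequalities in (3).

It remains to show that each $z\in\{0,\zeta\}$ is leaky. At both points, $\chi(a\pm z)$ dominates the error term, so $t_+>0>t_-$. Moreover $V_z''(-a)\to\frac12$, and then (10) gives $V_z''(a)>0$.

Thus $V_z'$ changes sign at $-a$, $z$ and $a$. By (9), it is positive near $-\infty$ and negative near $+\infty$. So it also changes sign on each side of $[-a,a]$, giving five sign changes in total.

To exclude other zeros, we use Descartes' rule for exponential sums [13]. For increasing nodes $y_i$, the function $\sum_ic_i\phi(x-y_i)$ has no more sign changes than the sequence $(c_i)$.

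Fix $\epsilon\in\mathbb R$ and approximate $V_z'+\epsilon\phi(\cdot-a)$ by central differences at $-a$, $z$ and $a$. For a fine mesh, the coefficients have signs $(+,-,+)$, $(+,-)$, $(-,+,-)$. The limit therefore has at most five sign changes. Any further zero of $V_z'$ would create an additional sign change for some small $\epsilon$. Hence $z$ is leaky.

**The perturbed kernel.** Fix $a$ large and let $\omega\to\infty$. Then $\phi_\omega\to\phi$ in $C^2$, and uniformly

$$\phi_\omega'''(x)=\phi'''(x)+\phi(x)\sin\omega x+o(1).$$

So $t_\pm$ converge in $C^1$, while $w$ and $V_z'$ converge uniformly. The numbers $U'(0)$, $\varpi$ and $\|k_0'\|$ also converge. By (9), both $V_z''(x)$ and, at $x=z$, $w'(z)$ change by at most

$$\sum_\sigma|t_\sigma(z)|\,\phi(x-\sigma a)+o(1).\tag{11}$$

Because $t_+(0)$ is small for large $a$, this preserves the sign of $w'$ near $0$ and the signs of $V_0''$ near $0$ and $\pm a$. The function $V_0'$ still vanishes at these three points, so (2) follows.

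At $x=z=\zeta$, the sum in (11) is close to $\chi(y_*)\phi(y_*)$. Meanwhile $-w'(\zeta)$ is close to $(3y_*-y_*^3)\chi(y_*)\phi(y_*)$, and $3y_*-y_*^3>1.6$. So $w'$ stays negative on a fixed neighbourhood of $\zeta$. This proves (1), with a zero $\zeta_\omega\to\zeta$ that is continuous in $\omega$.

By continuity, there are arbitrarily large $\omega$ with $\sin(\omega(a-\zeta_\omega))=1$. For these, (9) shows that $V_z''(z)$ at $z=\zeta_\omega$ exceeds its Gaussian value by nearly $\chi(y_*)\phi(y_*)>0.4$. That Gaussian value is above $-0.1$, so the new value is positive.

Finally, $V_z''(-a)>0$ by (11), and $V_z''(a)>0$ by (10). This proves (4). ∎

### B.2 Linearization of the odd part

Write $g^o$ for the odd part of $g$, and $\check\nu$ for the reflection of $\nu$. Reflection is unitary on $\mathcal H$ and commutes with $P$ and $S_\pi$.

**Lemma B.1.** *Fix $\gamma,\lambda$. Let $W_1(\nu,\pi)\le\epsilon\le1$, let $f=(S_\nu+\lambda)^{-1}h_\nu$, and let $\nu_+$ be the update of $\nu$. Up to errors $O(\epsilon\,W_1(\nu,\check\nu))$,*

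$$f^o=(S_\pi+\lambda)^{-1}h_\nu^o,\qquad h_{\nu_+}^o=h_\nu^o-\gamma S_\pi(S_\pi+\lambda)^{-1}h_\nu^o.$$

*Proof.* We have the exact identities

$$f=(S_\pi+\lambda)^{-1}\big(h_\nu-(S_\nu-S_\pi)f\big),$$

$$h_{\nu_+}=h_\nu-\gamma S_\pi f-\gamma(S_\nu-S_\pi)f+\gamma^2\int f'(x)^2\int_0^1(1-t)\,k''_{x-t\gamma f'(x)}\,dt\,d\nu(x).$$

On the ball $W_1(\nu,\pi)\le\epsilon$, both $f$ and $S_\nu-S_\pi$ are $O(\epsilon)$ and Lipschitz in $\nu$. So $(S_\nu-S_\pi)f$ and the integral term are $O(\epsilon)$-Lipschitz in $\nu$. The odd part of each is half the difference between its values at $\nu$ and $\check\nu$. ∎

## C Lower Bounds for the Particle Implementation

We use the notation of Appendix A.2 with $\nu_s=\hat\mu_s$. Parameters are chosen in the order $r,\eta,\tau_0,N$. Constants may depend on $\gamma,\lambda,\beta,r$, but not on $\eta,\tau_0,N$.

Take $r$ so small that $w(z)\ge\frac12w'(0)z$ and $U'(z)\ge\frac34U'(0)$ on $[0,r]$. Take $\tau_0$ so large that $\mathrm{MMD}(\mu_0,\pi)\le\eta\lambda/2$.

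**Step 1: The sampling imbalance.** Let $b=D(0)$. By Donsker's theorem, $\sqrt N D$ converges in law, in the uniform norm, to a Brownian bridge composed with the distribution function of $\mu_0$.

The points with label at least $\tau_0/2$ form a symmetric interval $I$ of mass at most $\eta$. The expected oscillation of the bridge over such a window is $O(\sqrt\eta)$. So for large $N$, with probability at least $1-\beta$,

$$cN^{-1/2}\le|b|\le\Delta\le CN^{-1/2},\qquad\sup_I|D-b|\le C\sqrt\eta\,|b|.\tag{12}$$

We work on this event and assume $b>0$, by reflection.

For large $N$ we have $\|h_0\|\le\eta\lambda$, and Lemma A.1 shows that $\|h_s\|$ is nonincreasing. The condition $\Delta\le\eta\varepsilon_s$ holds while $\tau_s\le N^{1/4}$. Each step raises $\tau_s$ by at most $1$, and Steps 3 and 4 bound it by $O(\log N)$ at the times they consider. So Proposition A.2 applies inductively at those times.

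**Step 2: The odd part of the residual.** Define

$$\mathsf d_s=A_s^++A_s^-,\qquad J_s=\sum_{j<s}\theta_j\Big(|z_j|+|\mathsf d_j|+\frac{\lambda\|f_j^o\|}{\varepsilon_j}\Big),\qquad\mathsf a_s=b+|\mathsf d_s|+\varepsilon_s(|z_s|+J_s).$$

Let $\ell_x=\partial_xk_x^o=\frac12(k_x'+k_{-x}')$. We claim that

$$W_1(\nu_s,\check\nu_s)\le C\mathsf a_s,\qquad h_s^o=\varepsilon_sk_{z_s}^o+\tfrac12\mathsf d_s\ell_a-b(k_a-k_{-a})+O(\sqrt\eta\,\mathsf a_s).\tag{13}$$

The map $G_j^-$ is obtained from $G_j^+$ by replacing $(z_j,A_j^+,u_j)$ with $(-z_j,-A_j^-,-u_j(-\,\cdot))$. By (4), $\sup|G_j^+-G_j^-|$ is at most $C$ times the $j$th term of $J_s$. Telescoping with Proposition A.2(b) gives $|\psi_s^+-\psi_s^-|\le CJ_s$.

By (b) and (6), the function $Y=x_s^++x_s^-$ therefore satisfies

$$Y=2z_s\mathbf 1_{\xi>\tau_s}+\mathsf d_s\mathbf 1_{\xi\le\tau_s}+O\big(\mathsf e_s\cdot(|z_s|+|\mathsf d_s|+J_s)\big).$$

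Let $\bar\nu=(X_s)_\#\mu_0$. Its $W_1$ distance to its reflection is at most $\int|Y||M'|\,d\xi\le C\mathsf a_s$. Since $W_1(\nu_s,\bar\nu)\le C\Delta\le Cb$, the first claim in (13) follows.

For the second, write $m_{\bar\nu}^o=\frac12\int Y\bar\ell\,|M'|\,d\xi$, where $\bar\ell$ is the average of $\ell_x$ between $-x_s^-$ and $x_s^+$. For $\xi>\tau_s$, these endpoints are within $C\mathsf e_s$ of $-z_s$ and $z_s$. For $\xi\le\tau_s$, both are within $C(\mathsf e_s+\varepsilon_s)$ of $a$. By (6),

$$m_{\bar\nu}^o=\varepsilon_sk_{z_s}^o+\tfrac12\mathsf d_s\ell_a+O(\eta\,\mathsf a_s).$$

Finally, $m_{\nu_s}-m_{\bar\nu}=-\int_{A_s^-}^{A_s^+}D(X_s^{-1}x)\,k_x'\,dx$. The part of this interval outside $X_s(I)$ has length at most $Ce^{-c\tau_0}\le C\eta$. By (12), the difference equals $-b(k_a-k_{-a})+O(\sqrt\eta\,b)$. Since $m_\pi$ is even, (13) follows.

**Step 3: Escape from the origin.** Put $\mathsf y_s=b+\varepsilon_sz_s$ and $c_1=\frac14\min\{w'(0),U'(0)\}$. We prove by induction that, as long as $z_s\le r$,

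$$z_s\ge0,\qquad\varepsilon_su_s(z_s)\ge c_1\mathsf y_s,\qquad|\mathsf d_s|+\lambda\|f_s^o\|\le C_1\mathsf y_s.\tag{14}$$

The constant $C_1$ depends only on the kernel and is fixed by the leading terms below. It enters the error terms only multiplied by a positive power of $\eta$.

Assume (14) for $j<s$. Then $z_j$ increases up to time $s$, and $J_j\le(1+C_1)z_j/c_1$ for $j\le s$. Hence $\mathsf a_s\le|\mathsf d_s|+C\mathsf y_s$, and for $j<s$,

$$\mathsf a_j\le C\mathsf y_j\le C(1+C\eta)^{s-j}\mathsf y_s.$$

Since $W_1(\nu_j,\pi)\le C\eta$, Lemma B.1 and (13) give

$$\|P^\perp h_{j+1}^o\|\le(1-c)\|P^\perp h_j^o\|+C\eta\,\mathsf a_j.$$

At time $0$, (13) gives $\|P^\perp h_0^o\|\le\varpi b+C\sqrt\eta\,b$. Therefore

$$\|P^\perp h_s^o\|\le\varpi b+C\sqrt\eta\,\mathsf y_s.$$

The vector $\ell_a$ is nonzero and lies in the range of $P^\perp$. Apply $P^\perp$ to (13) and absorb the term $\sqrt\eta\,|\mathsf d_s|$ to get

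$$\tfrac14\|\ell_a\|\,|\mathsf d_s|\le2\varpi b+\|k_0'\|\varepsilon_sz_s+C\sqrt\eta\,\mathsf y_s.$$

Apply $P$ to (13) and use Lemma B.1 again to get

$$\|\lambda f_s^o-\varepsilon_sV_{z_s}^o+bU\|\le\varpi b+C\sqrt\eta\,\mathsf y_s.$$

Since $\|V_z^o\|\le\|k_0'\||z|$, these two bounds prove the last inequality in (14).

The even part of $\lambda f_s-\varepsilon_sV_{z_s}$ has norm $O(\eta\varepsilon_s)$, and its derivative vanishes at $0$. So its derivative at $z_s$ is $O(\eta\varepsilon_sz_s)$. By Lemma 3.2(2),

$$\varepsilon_su_s(z_s)\ge\varepsilon_sw(z_s)+bU'(z_s)-\|k_0'\|\varpi b-C\sqrt\eta\,\mathsf y_s\ge(2c_1-C\sqrt\eta)\,\mathsf y_s.$$

This closes the induction.

By (14), $z_{s+1}+b\ge(1+c_1\theta_s)(z_s+b)$ until $z_s$ exceeds $r$. These steps therefore have $\sum\theta_s\le C\log(1/b)\le C\log N$.

Let $s_1$ be the first time that $z_s\ge\zeta-r$. Proposition A.2(a,b) gives $\sum_{s<s_1}\theta_s\le C\log N$, and

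$$\tau_s\le C\log N,\qquad\varepsilon_s\ge c(\log N)^{-p}\qquad\text{for }s\le s_1.\tag{15}$$

In particular, $\theta_s$ is bounded below up to time $s_1$, so $s_1$ is finite.

**Step 4: Proof of Theorem 5.1.** Let $\tau_s^\infty$ denote $\tau_s$ for the population. By Lemma 3.2(3), we may assume $\kappa\le\kappa(0)/14$ on $[\zeta-r,\zeta+r]$. The centre $z_s$ stays in this interval from time $s_1$ on. By (8), each later increment of $\Lambda(\tau_s)$ is at most $1/13$ of the corresponding increment of $\Lambda(\tau_s^\infty)$.

Let $t$ be the smallest power of $\varrho$ above $C'\log N$. Let $s_N$ be the first time that $\tau_s^\infty\ge t$. By (8), $s_N\asymp(\log N)^{1+p}=(\log N)^{2/(2-\alpha)}$. If $C'$ is large enough, then for large $N$ and all $s\le s_N$, (15) gives

$$\Lambda(\tau_s)\le\Lambda(C\log N)+\tfrac1{13}\Lambda(t+1)\le\tfrac1{12}\Lambda(t).$$

On $[t/6,t]$ we have $M(\xi)=M(t)\,t/\xi$, so

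$$\frac{\Lambda(t/3)}{\Lambda(t)}\ge\frac{1/9-1/36}{1-1/36}=\frac3{35}>\frac1{12}.$$

Hence $\tau_{s_N}\le t/3$, and $\varepsilon_{s_N}\ge3M(t)\ge3M(\tau_{s_N}^\infty)$.

Since $\partial_z\|V_z\|^2=-2w$, we have $\|V_z\|\ge\|V_\zeta\|>\frac12\|V_0\|$ for $|z|\le\zeta+r$. Proposition A.2(d), applied to both systems, now gives

$$\mathrm{MMD}(\hat\mu_{s_N},\pi)\ge(\tfrac32-C\eta)\,\mathrm{MMD}(\mu_{s_N},\pi).$$

Also $\mathrm{MMD}(\mu_{s_N},\pi)\asymp(\log N)^{-p}$. Taking $\eta$ small completes the proof. ∎

**Step 5: Proof of Theorem 5.2.** Write $V=V_\zeta$ and $\varepsilon=\varepsilon_{s_1}$. Here $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in $s$ and $N$, by taking first $r$ and then $\eta$ small.

Since $\zeta$ is a trap, there are disjoint compact intervals $I_y$, centred at $y\in\{-a,\zeta,a\}$, on which $V''>0$. Recall that $V'(y)=0$. At time $s_1$, Proposition A.2 gives $\|h_{s_1}\|\le\varepsilon(\|V\|+o(1))$ and

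$$\nu_s(I_\zeta)\ge\varepsilon-C\eta\varepsilon,\qquad\nu_s(I_{\pm a})\ge\tfrac12(1-\varepsilon)-C\eta\varepsilon.\tag{16}$$

Suppose that (16) holds at some time $s\ge s_1$. Since $\|V\|^2=V(\zeta)-\int V\,d\pi$,

$$\langle h_s,V\rangle=\varepsilon\|V\|^2+\sum_y\int_{I_y}(V-V(y))\,d\nu_s+o(\varepsilon).$$

The integrals are nonnegative, and $\|h_s\|\le\|h_{s_1}\|$. Hence $\|h_s-\varepsilon V\|=o(\varepsilon)$, and the integrals are $o(\varepsilon)$.

On $I_y$ we have $V'^2\le C(V-V(y))$, and the mass outside the three intervals is $o(\varepsilon)$. So $\langle V,S_sV\rangle=O(\varepsilon)=o(1)$. It follows that

$$\lambda f_s-\varepsilon V=\lambda(S_s+\lambda)^{-1}(h_s-\varepsilon V)-\varepsilon(S_s+\lambda)^{-1}S_sV=o(\varepsilon).$$

The velocity $-f_s'$ therefore points inward at both endpoints of each $I_y$. The update is increasing, so it maps each $I_y$ into itself. Thus (16) holds at time $s+1$ with the same constant.

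By induction and (15), $\|h_s\|\ge\frac12\varepsilon\|V\|\ge c(\log N)^{-p}$ for all $s\ge s_1$. Monotonicity extends this to all $s$. The population rate is given by Theorem 4.2. ∎
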